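# Low-Rank Matrix Completion with Unknown Correspondence in Polynomial Time at the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix of rank $r$ is cut into column blocks, the rows of each block are shuffled by an arbitrary unknown permutation, and a sparse random set of entries is revealed with noise of variance $\sigma^2$. We give a polynomial-time algorithm that recovers all the permutations exactly from $O((1+\sigma^2)r)$ entries per row and block. The row factors are random, the column factors may be deterministic, and the rank may range from polylogarithmic to nearly the width of a block. For isotropic column factors, the algorithm works down to the spectral threshold of a single block, which lies below the number of degrees of freedom of that block. Thus the correspondence can be found before any block can be completed. In particular, for Gaussian factors and two or three equal blocks, unknown correspondence adds no samples and only polynomial time to exact matrix completion. The main tool is an alignment theorem that needs only tail bounds, correlation and random signs.

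## 1 Introduction

Several platforms may hold ratings by the same users without knowing which accounts belong to the same person. Tang, Chang, Ye and Zha [1] modeled this as *matrix recovery with unknown correspondence* (MRUC). A low-rank matrix $M=[A,B_1,\dots,B_d]\in\mathbb R^{n\times m}$ is to be recovered from

$$
M_o=\mathcal P_\Omega\big([A,\tilde P_1B_1,\dots,\tilde P_dB_d]+W\big). \tag{1}
$$

Here the $\tilde P_l$ are unknown permutation matrices, $W$ is noise, and $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero.

**The question.** The purpose of pooling is to overcome sparsity, so the important case is the one in which no platform can complete its own block. Matching a user then seems to require that user's latent vector, and finding the latent vector seems to require the match. Can an efficient algorithm still use the pooled data?

The experiments in [1] suggest that it can. The error bound in [1], however, concerns the global minimizer of a combinatorial problem. It assumes full observation and two blocks with nearly equal singular values and left singular vectors. The algorithm proposed there, M³O, has no recovery guarantee and is sensitive to initialization.

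**Relationship to Procrustes matching.** If the blocks could be completed, it would remain to match two point clouds under an unknown linear map. For Gaussian clouds and an orthogonal map, this is Procrustes matching [2, 3]. Niu, Schramm and Xu [4] solved it in polynomial time at a constant correlation when the dimension is at least polylogarithmic. Huang, Jiao, Li and Li [5] reached every fixed correlation for random geometric graphs.

Those results concern specific rotation-invariant models. The vectors that one can compute from (1) are non-Gaussian, their law is unknown, and they depend on one another through the estimated column factors.

**Related works.** Yao, Peng and Tsakiris [6] study algebraic identifiability of shuffled, partially observed matrices. Abbasi and Vaswani [7] treat local permutations. Spectral completion with known correspondence is analyzed in [8], and estimation of the column factors alone in [9]. The threshold that we reach is that of the spiked covariance model [10, 11].

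Our alignment procedure follows an idea of Ding and Li [12]: guess a constant number of matched pairs, then repeatedly turn a few correlated features into many more. Alternating between a matching and a linear map is also the principle of the algorithms in [1, 3].

**Contributions of this work.** To our knowledge, Theorem 1 is the first polynomial-time guarantee for (1) with arbitrary permutations when the blocks cannot be completed separately. Corollary 1 identifies regimes in which unknown correspondence costs no samples at all. Both rest on Theorem 2, which aligns deterministic point clouds whose only randomness is one sign per user.

**Outline.** Section 2 gives the model and results, and Section 3 the algorithm. Section 4 discusses what remains open. The proofs are in the appendix.

**Notations.** We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, operator, Frobenius and nuclear norms. The $L^q$ norm of a random variable is $\|\cdot\|_q$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Positive constants $c,C$ depend only on the fixed parameters. Running time counts arithmetic operations, with singular value decompositions taken as exact.

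## 2 Matrix Recovery from Sparse Unaligned Blocks

**The model.** Fix $d\ge1$, $\mu\ge1$ and $\varepsilon\in(0,1)$. Put $B_0=A$, and let $B_l$ have $m_l$ columns. We take

$$
B_l=UV_l^\top/\sqrt r,\qquad U\in\mathbb R^{n\times r},\quad V_l\in\mathbb R^{m_l\times r},\qquad \bar V_l=V_l/\sqrt{m_l}.
$$

The rows $u_i$ of $U$ represent users. Let $V$ be the stack of the $V_l$, with rows $v_j$.

The entries of $W$ are independent $\mathcal N(0,\sigma^2)$, where $\sigma\ge0$. Each position belongs to $\Omega$ independently with probability $p$. The permutations are arbitrary and fixed in advance. The parameters $r,p,\sigma$ are known and may depend on $n$.

**Assumption 1.** The entries of $U$ are i.i.d. from a fixed symmetric subgaussian law of variance one.

**Assumption 2.** For all $j$ and $l$,

$$
|v_j|^2\le\mu r,\qquad \|\bar V_l\|^2\le\mu,\qquad \|\bar V_0\bar V_l^\top\|_F^2\ge r/\mu .
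$$

The first inequality is incoherence. The last asks each block to share a constant fraction of the latent space with $A$. No block needs to have rank $r$.

We call $V$ *isotropic* if also $\max_j\big||v_j|^2/r-1\big|\to0$ and $\|\bar V_l^\top\bar V_l-I\|\to0$ for every $l$.

**Assumption 3.** For every $l$, $\ \log^7n\le r\le m_l^{1-\varepsilon}$ and $m_l\le n$.

Under Assumption 3, a standard Gaussian $V$ is isotropic w.h.p. Gaussian factors are the simulation model of [1].

**How many entries reveal the correspondence?** A row of block $l$ has $pm_l$ observed entries on average. Define

$$
\theta_l=\frac{pm_l}{(1+\sigma^2)r}.
$$

**Theorem 1.** *There is a constant $C_0=C_0(\mu)$ with the following property. Suppose that Assumptions 1–3 hold, together with one of these conditions:*

*(a) $\theta_l\ge C_0$ for every $l$;*

*(b) $V$ is isotropic and $\theta_l\ge\max\{\varepsilon,(1+\varepsilon)\sqrt{m_l/n}\}$ for every $l$.*

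*Then Algorithm 1 runs in polynomial time and w.h.p. recovers $\tilde P_1,\dots,\tilde P_d$ exactly. Its estimate of $M$ satisfies, w.h.p.,*

$$
\frac{\|\widehat M-M\|_F^2}{nm}\le17\mu\,\frac{(1+\sigma^2)\,r(n+m)}{pnm}. \tag{2}
$$

**Remark 1.** When $m_l\asymp n$, part (b) applies as soon as $p\sqrt{nm_l}$ exceeds $(1+\sigma^2)r$ by any fixed factor. This is the threshold of [10, 11] for principal component analysis of one block. For example, take two noiseless $n\times n$ blocks. To leading order, the numbers of entries per row and block are as follows.

| Task | Entries |
|---|---|
| Complete one block alone | $2r$ necessary |
| Complete both, with known correspondence | $3r/2$ necessary |
| Find the correspondence in polynomial time | $(1+\varepsilon)r$ sufficient |

**What is necessary?** The order of the sample size cannot be reduced if $M$ is to be estimated. A growing rank is also needed at that sample size. Define the *risk* of $\widehat M$ as $\mathbb E\|\widehat M-M\|_F^2/\mathbb E\|M\|_F^2$.

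**Proposition 1.** *Let $U$ be Gaussian, let Assumption 2 hold, and put $\Theta=\sum_l\theta_l$.*

*(a) Every estimator has risk at least $1-\mu^4\Theta$, even if it knows $V$ and the permutations. An estimator of $B_l$ that uses only block $l$ has risk at least $1-\mu^4\theta_l$.*

*(b) Suppose that $\sigma\ge1$, $\Theta=O(1)$ and $r=o(\log n)$. Then every estimator recovers a uniformly random $\tilde P_1$ with probability $o(1)$.*

**The price of unknown correspondence.** Once the permutations are known exactly, any completion method can be applied.

**Corollary 1.** *Let $U$ and $V$ be standard Gaussian, let all blocks have width $m_0$, and let Assumption 3 hold. Let $\mathcal A$ be any algorithm that is given the correspondence. In each case below, for every $p$, there is an algorithm without the correspondence that uses polynomial time and at most one call to $\mathcal A$, and has the stated performance.*

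*(a) Suppose $\sigma=0$, and either $d\le2$ or $n\ge2(d+1)^2m_0$. Its probability of recovering $M$ exactly is at least that of $\mathcal A$ minus $o(1)$.*

*(b) Suppose $m_0=o(n)$, and fix $\eta>0$. For every $\sigma$, its risk is at most that of $\mathcal A$ plus $\eta+o(1)$.*

**Remark 2.** Pooling can turn almost no accuracy into almost full accuracy. Take Gaussian $U$, isotropic $V$, and $\eta^{-2}$ equal blocks with $\theta_l=\eta$ and $n\ge2m$. By Proposition 1, each platform alone has risk at least $1-\eta-o(1)$. By (2), the unaligned pool gives relative squared error $O(\eta)$ in polynomial time.

## 3 Algorithm

Each block first embeds its rows in $\mathbb R^r$, in its own coordinates. We then look for a matrix $\Psi$ such that $x^\top\Psi y$ is large exactly when the embedded rows $x$ and $y$ belong to the same user.

**Refining a score.** Fix two lists of vectors, whose members we denote by $x$ and $y$. For a level $\gamma$, put

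$$
K=K(\gamma)=\lfloor\exp(\gamma^{1/4})\rfloor,\qquad \gamma^+=\exp(\gamma^{2/7}).
$$

The procedure $\mathrm{Refine}_\gamma$ takes $\Psi$ with $\|\Psi\|_F=1$ and rank at most $K$.

1. Use the singular value decomposition to write $\Psi=\sum_{k\le K}a_kb_k^\top$ with $|a_k|,|b_k|\le1$. Round the coordinates of these vectors toward zero, to multiples of $K^{-2}r^{-1/2}$.
2. Give $x$ the *label* $(\langle a_k,x\rangle)_{k\le K}$, rounded toward zero to multiples of $K^{-3}$. If some $|\langle a_k,x\rangle|>K$, call $x$ *wild* and give it label $0$ instead. Label each $y$ likewise, using the $b_k$.
3. Set $H(x,y)=1$ if the inner product of the two labels has absolute value at least $\gamma/2$. Otherwise set $H(x,y)=0$.
4. Return $\Phi/\|\Phi\|_F$, where $\Phi=\frac1n\sum_{x,y}H(x,y)\,xy^\top$.

There are at most $(2K^4+1)^K$ labels. Hence, for large $\gamma$,

$$
\operatorname{rank}\Phi\le(2K^4+1)^K\le e^{K^2},\qquad\text{and so}\qquad\operatorname{rank}\Phi\le K(\gamma^+). \tag{3}
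$$

**Initialization.** Fix a large constant $\gamma_*$. Working backwards from $\log^{10/3}n$, choose levels with

$$
\gamma_{t+1}=\gamma_t^+,\qquad \gamma_{t_*}=\log^{10/3}n,\qquad \gamma_*\le\gamma_0<\gamma_*^+ .
$$

The procedure Align enumerates all sequences of $k_0=\lceil\gamma_0^3\rceil$ pairs $(x,y)$. For each sequence, it normalizes the sum of the matrices $xy^\top$ and applies $\mathrm{Refine}_{\gamma_0},\dots,\mathrm{Refine}_{\gamma_{t_*-1}}$ in turn. It discards any branch that produces zero and returns all the other results. Since $k_0$ is bounded and $t_*\le\log n$, this takes polynomial time.

**Alignment from random signs.** Let $h(\delta)=\delta\log^3(e^3/\delta)$.

**Definition 1.** A family $(x_i)_{i\in I}$ in $\mathbb R^r$, with $I\subseteq[n]$, is *$L$-spread* if

$$
\Big\|\sum_{i\in R}x_ix_i^\top\Big\|\le Ln\,h(\delta)
$$

whenever $e^{-\sqrt{\log n}}\le\delta\le1$, $R\subseteq I$ and $|R|\le\delta n$.

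**Theorem 2.** *Fix $L\ge1$, let $\gamma_*$ be large in terms of $L$, and let $\log^7n\le r\le n$. Let $(x_i)_{i\in I}$ and $(y_j)_{j\in J}$ be deterministic $L$-spread families. Put*

$$
T=I\cap J,\qquad D=\frac1n\sum_{i\in T}x_iy_i^\top .
$$

*Suppose that $|T|\ge n/L$ and that $x_i^\top Dy_i\ge r/L$ for all $i\in T$. Let $\zeta_1,\dots,\zeta_n$ be independent uniform signs. Run Align on the unordered lists $\{\zeta_ix_i\}$ and $\{\zeta_jy_j\}$. Then w.h.p. one of its outputs satisfies*

$$
\|\Psi\|_F=1,\qquad\operatorname{rank}\Psi=n^{o(1)},\qquad\langle\Psi,D\rangle\ge\log^{10/3}n .
$$

**Remark 3.** One cannot give each iteration fresh users, because splitting both blocks consistently would require the correspondence. We instead prove that Refine improves *every* good input. For fixed rounded vectors, $H$ does not depend on the signs. The signs cancel in the true pairs of $\Phi$ and randomize the false pairs. The resulting concentration is strong enough for a union bound over all rounded inputs.

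**The full algorithm.** Let $F=\lceil8/\varepsilon\rceil$, and let $L_0$ be a large constant.

> **Algorithm 1**
>
> 1. Discard entries independently so that the bound on each $\theta_l$ in (a) or (b) becomes an equality. Let $p_l$ be the new sampling rate. Divide block $l$ by $\sqrt{p_l(1+\sigma^2)}$, and denote its rows by $z$.
> 2. Set $N_l=\lceil m_l/2\rceil$ in case (a), and $N_l=\lceil(1+\varepsilon)m_l/\theta_l^2\rceil$ in case (b). Assign every row of every block independently and uniformly to one of $F$ folds.
> 3. For each $l\ge1$, and each choice of two *test folds* in block $0$ and two in block $l$, perform the following *run*.
>    - In each of the two blocks, use the first remaining fold as the *working fold*. Use the first $N_0$, respectively $N_l$, rows outside these three folds for *training*.
>    - In each block, let $\widehat V$ consist of the top $r$ eigenvectors of $\sum_{\rm training}zz^\top$. Set to zero its rows of squared norm greater than $L_0r$ divided by the block width. Embed each working or test row as $\widehat V^\top z$.
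>    - Apply Align to the two embedded working folds. A pair $(x,y)$ of embedded test rows *passes* if $x^\top\Psi y\ge\log^{13/4}n$ for some output $\Psi$.
> 4. Match two rows if they pass every run in which they are tested together.
> 5. Undo the permutations in $M_o/p$, and return its best rank-$r$ approximation $\widehat M$.

## 4 Conclusion

The correspondence in MRUC can be recovered exactly and in polynomial time while every block is still too sparse to complete. In the regimes of Corollary 1, the problem thereby reduces to ordinary matrix completion at the same sampling rate.

Several questions remain. The degree of our polynomial is a very large constant, so the algorithm is not practical. Ranks below $\log^7n$ are not covered, and the proof uses the symmetry of the user distribution. Finally, Proposition 1 shows that the order of the sample size is necessary for estimating $M$. We have not shown that the spectral threshold is necessary for finding the permutations.

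## A Appendix

We use two forms of the Hanson–Wright inequality [13, Chapter 6]. If $\zeta$ has independent centered coordinates of bounded subgaussian norm, then for $q\ge2$,

$$
\|\zeta^\top Q\zeta-\mathbb E\zeta^\top Q\zeta\|_q\le C\big(\sqrt q\,\|Q\|_F+q\|Q\|\big), \tag{4}
$$

$$
\big\||Q\zeta|\big\|_q\le C\big(\|Q\|_F+\sqrt q\,\|Q\|\big). \tag{5}
$$

Moment bounds give tail bounds through $\mathbb P(|Z|>e\|Z\|_q)\le e^{-q}$.

### A.1 Proof of Theorem 2

Spreadness has two consequences. First, let $\delta$ be in the range of Definition 1 and let $Q$ be any matrix with $r$ columns. Then

$$
\#\big\{i:\ |Qx_i|^2>2L\log^3(e^3/\delta)\,\|Q\|_F^2\big\}\le\delta n. \tag{6}
$$

Otherwise, summing over $\lfloor\delta n\rfloor\ge\delta n/2$ such indices would contradict the definition. The same holds for the $y_j$.

Second, by Cauchy–Schwarz,

$$
\Big\|\frac1n\sum_{i\in R}x_iy_i^\top\Big\|\le Lh(\delta)\qquad(R\subseteq T,\ |R|\le\delta n). \tag{7}
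$$

In particular, $\|D\|\le27L$.

Call $\Psi$ *$\gamma$-good* if $\|\Psi\|_F=1$, $\operatorname{rank}\Psi\le K(\gamma)$ and $\langle\Psi,D\rangle\ge\gamma$.

**Lemma 1.** *Suppose $\gamma\ge\gamma_*$ and $\gamma^+\le\log^{10/3}n$. For large $n$, with probability at least $1-e^{-r}$, $\mathrm{Refine}_\gamma$ maps every $\gamma$-good matrix to a $\gamma^+$-good matrix.*

A $\gamma_{t_*}$-good matrix has rank at most $\exp(\log^{5/6}n)=n^{o(1)}$. By Lemma 1, it therefore suffices to find one $\gamma_0$-good starting point.

Spreadness gives $\sum_i|x_i|^2\le27Lnr$, and likewise for the $y_j$. Hence there is $T'\subseteq T$ with $|T'|\ge|T|/2$ on which $|x_i|^2,|y_i|^2\le Cr$. Draw $k_0$ indices independently and uniformly from $T'$. Let $\Psi_0$ be the sum of the corresponding matrices $(\zeta_ix_i)(\zeta_iy_i)^\top=x_iy_i^\top$.

We always have $\langle\Psi_0,D\rangle\ge k_0r/L$. By (7),

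$$
\mathbb E\|\Psi_0\|_F^2\le Ck_0r^2+k_0^2\Big\|\frac1{|T'|}\sum_{i\in T'}x_iy_i^\top\Big\|_F^2\le C(k_0r^2+k_0^2r).
$$

Since $k_0\le r$, some choice has $\langle\Psi_0,D\rangle/\|\Psi_0\|_F\ge c\sqrt{k_0}\ge\gamma_0$. Its rank is at most $k_0\le K(\gamma_0)$, and Align tries it. ∎

**Proof of Lemma 1.** The hypothesis gives $K\le\exp(C(\log\log n)^{7/8})=(\log n)^{o(1)}$. Every fraction to which we apply spreadness below is at least $e^{-2K^2}$, so it lies in the allowed range.

*Step 1: a finite family of inputs.* Let $\tilde\Psi=\sum_ka_kb_k^\top$ be formed from the rounded vectors of a $\gamma$-good $\Psi$. Rounding moves each vector by at most $K^{-2}$ and does not increase its norm. Thus $\|\tilde\Psi-\Psi\|_*\le2/K$, and

$$
\langle\tilde\Psi,D\rangle\ge\gamma-1,\qquad\|\tilde\Psi\|_F\le2,\qquad\|\tilde\Psi\|_*\le K. \tag{8}
$$

By a volume comparison, the unit ball contains at most $(CK^2)^r$ grid points. There are therefore at most $(CK^2)^{2Kr}\le e^{rK^2/2}$ rounded tuples.

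Fix a tuple satisfying (8), a condition that does not involve the signs. Labels are odd functions of the vectors. Hence $H_{ij}=H(\zeta_ix_i,\zeta_jy_j)=H(x_i,y_j)$ is deterministic, and

$$
\Phi=\frac1n\sum_{i,j}H_{ij}\zeta_i\zeta_j\,x_iy_j^\top .
$$

If neither $x_i$ nor $y_j$ is wild, the inner product of their labels is within $2/K\le1$ of $x_i^\top\tilde\Psi y_j$.

*Step 2: many true pairs are kept.* We claim that

$$
\#\{i\in T:H_{ii}=1\}\ge n/K^2. \tag{9}
$$

Apply (6) to each $a_k$ and $b_k$ with $\delta=K^{-3}$. This shows that each list has at most $n/K^2$ wild vectors.

Let $R$ consist of the $i\in T$ such that $H_{ii}=1$ or one of $x_i,y_i$ is wild. If (9) fails, then $|R|\le3n/K^2$. By (7) and (8), $R$ then contributes at most $KLh(3K^{-2})\le1$ to $\langle\tilde\Psi,D\rangle$. The other indices contribute at most $\gamma/2+1$ in total. This contradicts (8).

*Step 3: few pairs are kept overall.* Set

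$$
\delta=\exp(-\gamma^{3/10}),\qquad \lambda=2L\log^3(e^3/\delta)=O(\gamma^{9/10}).
$$

By (6), all but $\delta n$ indices $j$ have $|\tilde\Psi y_j|^2\le4\lambda$. For each such $j$, all but $\delta n$ indices $i$ have $|x_i^\top\tilde\Psi y_j|\le2\lambda<\gamma/2-1$. Consequently,

$$
\sum_{i,j}H_{ij}\le2\delta n^2 .
$$

Partition $I$ into cells $\alpha$ according to the label of $x_i$. Partition $J$ into cells $\beta$ likewise. Each side has at most $e^{K^2}$ cells, and $H$ has a constant value $H_{\alpha\beta}$ on $\alpha\times\beta$.

Let $X_\alpha$ have rows $x_i$ for $i\in\alpha$, and define $Y_\beta$ similarly. Spreadness at the fraction $\max\{|\alpha|/n,\delta e^{-K^2}\}$ gives

$$
\|X_\alpha\|^2\le K^7\big(|\alpha|+\delta e^{-K^2}n\big),
$$

and likewise for $Y_\beta$. Therefore

$$
\Delta^2:=\frac1{n^2}\sum_{\alpha,\beta}H_{\alpha\beta}\|X_\alpha\|^2\|Y_\beta\|^2\le K^{14}(2\delta+2\delta+\delta^2)\le\delta^{2/3}. \tag{10}
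$$

*Step 4: the signal.* Put $q=rK^2$. We have $\langle\Phi,D\rangle=\zeta^\top Q\zeta$, where $Q$ has blocks $H_{\alpha\beta}X_\alpha DY_\beta^\top/n$ and is zero outside $I\times J$.

Each block has rank at most $r$, so $\|Q\|\le C\Delta$ and $\|Q\|_F\le C\Delta\sqrt r$. By (9) and the hypothesis on true pairs, $\operatorname{tr}Q\ge r/(LK^2)$. Thus (4) and (10) give, with probability at least $1-e^{-q}$,

$$
\langle\Phi,D\rangle\ge\frac r{LK^2}-Cq\Delta\ge\frac r{2LK^2}. \tag{11}
$$

*Step 5: the norm.* By (7), $\|\mathbb E\Phi\|_F\le C\sqrt r$. Let $\zeta'$ be an independent copy of $\zeta$. Decoupling [13, Section 6.1] bounds the $L^q$ norm of $\|\Phi-\mathbb E\Phi\|_F$ by four times that of $\|\Phi'\|_F$, where

$$
\Phi'=\frac1n\sum_{i,j}H_{ij}\zeta_i\zeta_j'x_iy_j^\top=\frac1n\sum_\alpha X_\alpha^\top\zeta_\alpha w_\alpha^\top,\qquad w_\alpha=\sum_\beta H_{\alpha\beta}Y_\beta^\top\zeta'_\beta .
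$$

Set $\omega^2=n^{-2}\sum_\alpha\|X_\alpha\|^2|w_\alpha|^2$. We use Cauchy–Schwarz over the cells, together with $\|X_\alpha\|_F^2\le r\|X_\alpha\|^2$ and its analogue for $Y_\beta$, to bound two linear maps.

- Given $\zeta'$, the map $\zeta\mapsto\Phi'$ has operator norm at most $\omega$ and Frobenius norm at most $\omega\sqrt r$.
- The map $\zeta'\mapsto(\|X_\alpha\|w_\alpha/n)_\alpha$, whose value has length $\omega$, has operator norm at most $\Delta$ and Frobenius norm at most $\Delta\sqrt r$.

Two applications of (5) give $\big\|\|\Phi'\|_F\big\|_q\le Cq\Delta$. Hence, with probability at least $1-e^{-q}$,

$$
\|\Phi\|_F\le C(\sqrt r+rK^2\Delta). \tag{12}
$$

Combining (10), (11) and (12) yields

$$
\frac{\langle\Phi,D\rangle}{\|\Phi\|_F}\ge c\min\Big\{\frac{\sqrt r}{K^2},\ \exp\big(\tfrac13\gamma^{3/10}-4\gamma^{1/4}\big)\Big\}\ge\gamma^+ .
$$

For the last inequality, the first term is at least $(\log n)^{7/2-o(1)}$, and $3/10>2/7$ handles the second. The rank bound is (3). A union bound over the tuples leaves failure probability at most $2e^{-q/2}\le e^{-r}$. ∎

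### A.2 Proof of Theorem 1

Index the rows by their true users. When discussing one block, we drop its subscript, so that $m,p,\theta$ denote its width and its parameters after thinning. Then $\theta$ lies between two positive constants.

Put $\tau=(1+\sigma^2)^{-1}$ and $M_j=\langle u,v_j\rangle/\sqrt r$. The normalized row of a user $u$ is

$$
z=\sqrt\theta\,\bar Vu+e,\qquad e_j=\sqrt{\tau/p}\,\big((\xi_j-p)M_j+\xi_jW_j\big),
$$

where the $\xi_j$ are independent Bernoulli$(p)$ variables. Given $u$, the $e_j$ are independent and centered. For $q\ge2$,

$$
\mathbb E[e_j^2\mid u]=\tau\big((1-p)M_j^2+\sigma^2\big),\qquad
\mathbb E[|e_j|^q\mid u]\le p^{1-q/2}(|M_j|+\sqrt q)^q. \tag{13}
$$

Note also that $pm\ge\theta r$ and $\|M_j\|_q\le C\sqrt q$.

Call an $m\times r$ matrix *regular* if its operator norm is $O(1)$ and its rows have length $O(\sqrt{r/m})$. Both $\bar V$ and the trimmed $\widehat V$ are regular. We need four lemmas, which are proved in Section A.3.

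**Lemma 2.** *Let $x$ and $y$ be rows of blocks $0$ and $l$, embedded by fixed regular matrices. For every unit vector $a$ and $q\ge2$,*

$$
\|\langle a,x\rangle\|_q,\ \|\langle a,y\rangle\|_q\le Cq^{3/2}.
$$

*Whether the two rows belong to the same user or to different users, every fixed $\Psi$ with $\|\Psi\|_F=1$ satisfies*

$$
\mathbb P\big(|x^\top\Psi y-\mathbb E\,x^\top\Psi y|\ge\log^{13/4}n\big)\le\exp(-c\log^{13/12}n). \tag{14}
$$

**Lemma 3.** *Let $E$ have the rows $e$ of $N$ users, where $r\le N\le n$. Then w.h.p.*

$$
\|E\|\le(\sqrt\mu+o(1))(\sqrt N+\sqrt m).
$$

*For isotropic $V$, this holds with $\mu=1$. It also holds for the whole aligned matrix without thinning.*

**Lemma 4.** *In each run, $\bar D:=\sqrt{\theta_0\theta_l}\,\widehat V_0^\top\bar V_0\bar V_l^\top\widehat V_l$ satisfies $\|\bar D\|_F^2\ge cr$ w.h.p.*

Given the two embeddings, $\bar D$ equals $\mathbb E\,xy^\top$ for a user who is in neither training set.

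**Lemma 5.** *There is a constant $L$ such that, in each run, w.h.p. the embedded working folds satisfy the hypotheses of Theorem 2 and*

$$
\big\|D-(|T|/n)\bar D\big\|\le n^{-\varepsilon/3}. \tag{15}
$$

Condition on the folds. W.h.p. each fold has $(1+o(1))n/F$ users, and folds from different blocks share $(1+o(1))n/F^2$ users. There are enough training rows, since $N_l\le n/(1+\varepsilon)+1$. The number of runs is bounded.

*The random signs.* Negating a user's latent vector and all of that user's noise preserves the law of the data. We may therefore generate the data by drawing a preliminary copy and multiplying all rows of user $i$ by an independent sign $\zeta_i$.

The matrices $\widehat V$ depend on the rows only through $zz^\top$, so they do not depend on the signs. This is true even if a user is a training user in one block and a working user in the other.

Condition on the preliminary copy and apply Lemma 5 and Theorem 2. W.h.p. every run returns some $\Psi$ with $\langle\Psi,D\rangle\ge\log^{10/3}n$ and $\|\Psi\|_*=n^{o(1)}$. By (15),

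$$
\langle\Psi,\bar D\rangle\ge\log^{10/3}n-1 .
$$

*True pairs.* If both rows of a user are tested in a run, that user's data are independent of the embeddings and of the output of Align. By (14) and a union bound, w.h.p. every true pair passes every run in which it is tested.

*False pairs.* Consider the row of user $i$ in block $0$ and the row of user $j\ne i$ in block $l$. There is a run whose test folds contain *both* users in *both* blocks. In that run, the two rows are centered and independent of each other. They are also independent of the embeddings and of the output of Align. By (14) and a union bound over polynomially many pairs and outputs, w.h.p. every false pair fails such a run.

All permutations are therefore recovered. Finally, the aligned version of $M_o/p$ equals $M+E/\sqrt{p\tau}$, where $E$ now refers to the whole unthinned matrix. Thus $\widehat M-M$ has rank at most $2r$ and operator norm at most $2\|E\|/\sqrt{p\tau}$. Lemma 3 gives (2). ∎

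### A.3 Proofs of the Auxiliary Lemmas

**Proof of Lemma 2.** Write $x=Q^\top z=\bar x+\tilde x$ with $\tilde x=Q^\top e$, and split $y$ likewise. For a unit vector $a$, the vector $w=Qa$ has $|w|\le C$ and $\max_j|w_j|\le C\sqrt p$.

Rosenthal's inequality for independent centered variables states that

$$
\mathbb E\Big|\sum_jZ_j\Big|^q\le(Cq)^q\Big[\Big(\sum_j\mathbb EZ_j^2\Big)^{q/2}+\sum_j\mathbb E|Z_j|^q\Big].
$$

Together with (13) and Jensen's inequality, it gives

$$
\mathbb E\big[|\langle a,\tilde x\rangle|^q\mid u\big]\le(Cq)^q\sum_jw_j^2(|M_j|+\sqrt q)^q. \tag{16}
$$

Averaging over $u$ and adding the subgaussian term $\langle a,\bar x\rangle$ proves the first claim. The triangle inequality in $L^{q/2}$ then gives $\||\Psi y|\|_q\le Cq^{3/2}$. For different users, independence yields $\|x^\top\Psi y\|_q\le Cq^3$.

For the same user, take $q\ge\log n$. Let $\Lambda=\max_j|M_j|$ over both blocks, so that $\|\Lambda\|_{2q}\le C\sqrt q$. Decompose

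$$
x^\top\Psi y=\bar x^\top\Psi\bar y+\tilde x^\top\Psi y+\bar x^\top\Psi\tilde y .
$$

By (4), the first term is within $Cq$ of its mean in $L^q$. Given $(u,y)$, the second is centered and has $L^q$ norm at most $Cq(\Lambda+\sqrt q)|\Psi y|$, by (16). Hölder's inequality bounds its unconditional norm by $Cq^3$. The third term is treated in the same way.

In both cases, taking $q=c\log^{13/12}n$ proves (14). ∎

**Proof of Lemma 3.** We use the following consequence of [14, Theorem 4.9]. Suppose an $N\times m$ matrix $E$ has independent centered entries bounded by $b$. Suppose its variances have row sums at most $s_1^2$ and column sums at most $s_2^2$. Then, for every integer $k\ge1$,

$$
(\mathbb E\|E\|^{2k})^{1/2k}\le(Nm)^{1/2k}\big(s_1+s_2+Cb\sqrt k\big).
$$

By subgaussian tails and Bernstein's inequality, w.h.p. the following hold uniformly in $i$ and $j$:

$$
|M_{ij}|\le\log n,\qquad |u_i|^2\le(1+o(1))r,\qquad \sum_iM_{ij}^2\le(\mu+o(1))N .
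$$

Condition on such a $U$. Replace noise entries exceeding $\sigma\log n$ in absolute value by zero. This changes nothing w.h.p., preserves centering, and does not increase variances.

By (13), we may take $s_1^2=(\mu+o(1))m$, $s_2^2=(\mu+o(1))N$ and $b=2\log n/\sqrt p$. Choose $k=\lceil\log^2n\rceil$. Since $pm\ge c\log^7n$, we have $b\sqrt k=o(\sqrt m)$, and Markov's inequality finishes the proof.

No upper bound on $\theta$ was used, and $\|V\|^2\le\mu m$ holds for the whole matrix as well. In the isotropic case, $\mu$ may be replaced by $1+o(1)$. ∎

**Proof of Lemma 4.** First take $\widehat V$ before trimming, and put $\Gamma=\bar V^\top\widehat V\widehat V^\top\bar V$. It suffices to prove

$$
\|\widehat V_0^\top\bar V_0\bar V_l^\top\widehat V_l\|_F^2=\operatorname{tr}(\Gamma_0\Gamma_l)\ge cr. \tag{17}
$$

Indeed, trimming removes at most $m/L_0$ rows. By incoherence, it changes $\widehat V^\top\bar V$ by at most $\sqrt{\mu r/L_0}$ in Frobenius norm. For large $L_0$, this preserves (17) with a smaller constant.

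Let $Z=\sqrt\theta\,U\bar V^\top+E$ be the training matrix, with $N\asymp m$ rows. Since $r=o(N)$, w.h.p. all singular values of this $U$ are $(1+o(1))\sqrt N$. The $(r+1)$-st singular value of $Z$ is at most $\|E\|$.

*Case (a).* We have $\|\sqrt\theta\,U\bar V^\top(I-\widehat V\widehat V^\top)\|\le2\|E\|$. Lemma 3 gives $\|\Gamma-\bar V^\top\bar V\|\le C(\mu)/\theta$. For large $C_0$, Assumption 2 then implies $\operatorname{tr}(\Gamma_0\Gamma_l)\ge r/(2\mu)$.

*Case (b).* We use the standard leave-one-out resolvent method. By passing to subsequences, assume that $\theta$ converges, and denote its limit by the same letter. Then $m/N\to\alpha=\theta^2/(1+\varepsilon)$. Put

$$
S=Z^\top Z/N,\qquad \Sigma_0=I+\theta\bar V\bar V^\top .
$$

Since $p\tau=O(r/m)\to0$, (13) shows that $\Sigma=\mathbb Ezz^\top$ satisfies $\|\Sigma-\Sigma_0\|\to0$.

*Quadratic forms.* Uniformly over symmetric $Q$ with $\|Q\|\le1$,

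$$
\mathbb E|z^\top Qz-\operatorname{tr}Q|=o(m). \tag{18}
$$

To see this, note that replacing $z$ by $e$ costs $O(\sqrt{rm})$, and that $\mathbb E\,e^\top Qe=\operatorname{tr}Q+o(m)$. By (13), the expected conditional variance of $e^\top Qe$ given $u$ is $O(m/p)=O(m^2/r)$. Up to a constant, its conditional mean is a quadratic form in $u$ with operator norm $O(m/r)$. That form also has variance $O(m^2/r)$. This proves (18).

For independent rows, condition (18) implies the Marchenko–Pastur law for $S$ [15].

*The mean of the resolvent.* Fix $t>0$. Let $G=(S+tI)^{-1}$, and let $G_1$ be the same matrix with the first row $z$ of $Z$ omitted. The Marchenko–Pastur law and (18) show that

$$
\rho:=\frac1{1+z^\top G_1z/N}-s\longrightarrow0
$$

in probability, where $s=s(t)\in(0,1)$ solves $(1-s)(s+t)=\alpha s$. Since $\rho$ is bounded, it also tends to zero in $L^4$.

Put $\bar G=(s\Sigma_0+tI)^{-1}$. The resolvent and Sherman–Morrison identities give

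$$
\bar G-\mathbb EG=\mathbb E[\rho\,G_1zz^\top]\bar G+s\big(\mathbb E[G_1]\Sigma-\mathbb E[G]\Sigma_0\big)\bar G .
$$

The last term has norm $o(1)$, because $0\preceq\mathbb E(G_1-G)\preceq\mathbb E[G_1\Sigma G_1]/N$.

The matrix $\bar G\bar V=\bar V((s+t)I+s\theta\bar V^\top\bar V)^{-1}$ is regular. For unit vectors $a,b\in\mathbb R^r$, Hölder's inequality and Lemma 2 therefore give

$$
\big|a^\top\bar V^\top\mathbb E[\rho G_1zz^\top]\bar G\bar Vb\big|\le\|\rho\|_4\,\|a^\top\bar V^\top G_1z\|_2\,\|z^\top\bar G\bar Vb\|_4=o(1).
$$

Hence $\|\bar V^\top(\mathbb EG)\bar V-g(t)I\|\to0$, where

$$
g(t)=\frac1{t+(1+\theta)s(t)} .
$$

*Concentration.* The matrix $\bar V^\top G_1$ has $r$ rows, has bounded norm, and is independent of $z$. Expanding the fourth moment with (13) gives $\mathbb E|\bar V^\top G_1z|^4\le C(r^2+r/p)$. By the Efron–Stein inequality,

$$
\mathbb E\|\bar V^\top(G-\mathbb EG)\bar V\|_F^2\le\frac1N\mathbb E|\bar V^\top G_1z|^4\le C\Big(\frac{r^2}m+1\Big)=o(r).
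$$

By Lemma 3, $\|S\|\le C$ w.h.p. The functions $x\mapsto(x+t)^{-1}$, $t>0$, span a dense subspace of the continuous functions on $[0,C]$. It follows that there is a probability measure $\nu$ with $\int(x+t)^{-1}d\nu=g(t)$ such that, for every continuous $f$,

$$
r^{-1/2}\Big\|\bar V^\top f(S)\bar V-\Big(\int f\,d\nu\Big)I\Big\|_F\longrightarrow0\quad\text{in probability}. \tag{19}
$$

*The outlier.* The equation for $s$ reads $t=\alpha s/(1-s)-s$. Its solution continues analytically outside $[-(1+\sqrt\alpha)^2,-(1-\sqrt\alpha)^2]$, with $s(\infty)=1$. It maps $(-\infty,-(1+\sqrt\alpha)^2)$ onto $(1,1+\sqrt\alpha)$.

Since $\theta>\sqrt\alpha$, this interval contains $1+\alpha/\theta$, where $g$ has a simple pole. Computing its position and residue shows that $\nu$ has an atom at

$$
\lambda_*=(1+\theta)(1+\alpha/\theta)>(1+\sqrt\alpha)^2
$$

of mass

$$
\frac{\theta^2-\alpha}{\theta^2+\alpha\theta}=\frac{\varepsilon}{1+\varepsilon+\theta}\ge\frac\varepsilon4 .
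$$

These are the classical values of [11].

Choose a continuous $f$ with $0\le f\le1$ and $f(\lambda_*)=1$ that vanishes below the midpoint of $(1+\sqrt\alpha)^2$ and $\lambda_*$. By Lemma 3, w.h.p. at most $r$ eigenvalues of $S$ exceed that midpoint. Hence $\Gamma\succeq\bar V^\top f(S)\bar V\succeq0$.

Applying (19) to both blocks gives $\operatorname{tr}(\Gamma_0\Gamma_l)\ge(\varepsilon^2/16-o(1))r$. No independence between the blocks is needed. ∎

**Proof of Lemma 5.** We have $|T|=(1+o(1))n/F^2$. Given $\widehat V_0$, the embedded working rows of block $0$ are i.i.d. By Lemma 2, $\mathbb E\max_i|x_i|^2\le Cr\log^3n$.

For $k$ independent copies of a vector in $\mathbb R^r$ with bounded second-moment matrix, Rudelson's inequality [16] states that

$$
\mathbb E\Big\|\frac1k\sum_ix_ix_i^\top-\mathbb Exx^\top\Big\|\le C(\sqrt\eta+\eta),\qquad\eta=\frac{\log(2r)}k\,\mathbb E\max_i|x_i|^2 .
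$$

The Vapnik–Chervonenkis inequality [13, Section 8.3] bounds the expected maximal error of the empirical measure on half-spaces by $C\sqrt{r/k}$. Here $k\asymp n$ and $r\le n^{1-\varepsilon}$, so both errors are at most $n^{-\varepsilon/3}$ w.h.p.

For real $v$, we have $(v^2-t^2)_+=v^2-\int_0^{t^2}\mathbf 1\{v^2>w\}\,dw$. The two bounds therefore imply, for all unit $a$ and all $t$,

$$
\frac1k\sum_i\big(\langle a,x_i\rangle^2-t^2\big)_+\le\mathbb E\big(\langle a,x\rangle^2-t^2\big)_++(1+2t^2)n^{-\varepsilon/3}.
$$

Take $t=C\log^{3/2}(e^3/\delta)$, with $\delta\ge e^{-\sqrt{\log n}}$. By Lemma 2, the right side is at most $2\delta$. If $|R|\le\delta n$, then

$$
\sum_{i\in R}\langle a,x_i\rangle^2\le(t^2+2)\delta n\le Cn\,h(\delta).
$$

This proves spreadness. The same argument, conditioned on $\widehat V_l$, applies to block $l$.

Given both embeddings, the pairs $(x_i,y_i)$ with $i\in T$ are i.i.d. with cross-covariance $\bar D$. Rudelson's inequality in $\mathbb R^{2r}$ gives (15). By (14) and Lemma 4, w.h.p. every $i\in T$ satisfies

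$$
x_i^\top\bar Dy_i\ge\|\bar D\|_F^2-\|\bar D\|_F\log^{13/4}n\ge cr .
$$

Also $\max_i|x_i||y_i|\le r\log^4n$ w.h.p. Together with (15), this gives $x_i^\top Dy_i\ge cr$ for all $i\in T$. ∎

### A.4 Proofs of Proposition 1 and Corollary 1

**Proof of Proposition 1.** (a) Suppose user $i$ has $k_i$ observed entries. The posterior mean $\hat u_i$ has expected squared norm $\sum\lambda/(\lambda+\sigma^2)$, given the observed positions. The sum runs over the nonzero eigenvalues of the $k_i\times k_i$ matrix $(\langle v_j,v_{j'}\rangle/r)$ on those positions.

That matrix has trace at most $\mu k_i$. By concavity, the sum is at most $\mu k_i/(1+\sigma^2)$. Hence $\mathbb E|\hat u_i|^2\le\mu\Theta r$, and the posterior mean of $M$ has expected squared norm at most $\mu^2\Theta nm$.

Assumption 2 implies $\|\bar V_l\|_F^2\ge r/\mu^2$, so $\mathbb E\|M\|_F^2\ge nm/\mu^2$. The posterior mean minimizes the risk, which proves the bound. The proof for one block is identical.

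(b) Reveal $U$ and $V$. Let $V_{(i)}$ consist of the factors of the observed columns in row $i$ of block $1$. The mutual information between $\tilde P_1$ and the data is at most that between $\tilde P_1U$ and block $1$, given $V$ and the observed positions. The latter equals

$$
\frac12\sum_i\mathbb E\log\det\Big(I+\frac{V_{(i)}^\top V_{(i)}}{r\sigma^2}\Big)\le\frac{nr}2\log(1+2\mu\Theta)=o(\log n!).
$$

Fano's inequality completes the proof. ∎

**Proof of Corollary 1.** (a) First suppose $pnm\le0.99\,r(n+m)$. Then w.h.p. $|\Omega|<r(n+m-r)$, the dimension of the manifold of rank-$r$ matrices. Near almost every point of that manifold, the observation map has constant rank and fibers of positive dimension. A decoder succeeds on at most one point of each fiber. Since $M$ has a density on the manifold, Fubini's theorem shows that $\mathcal A$ succeeds with probability $o(1)$. There is nothing to prove in this case.

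Otherwise,

$$
\theta_l\ge0.99\Big(\frac1{d+1}+\frac{m_0}n\Big).
$$

This is at least $1.1\sqrt{m_0/n}$. For $d\le2$, use the inequality of arithmetic and geometric means. For $n\ge2(d+1)^2m_0$, the first term suffices. After decreasing $\varepsilon$ if necessary, Theorem 1(b) recovers the permutations, and we call $\mathcal A$.

(b) Decrease $\varepsilon$ so that $(d+1)\varepsilon\le\eta$. If $\theta_l<\varepsilon$, return zero, which has risk one. By Proposition 1(a), with $\mu=1+o(1)$, the risk of $\mathcal A$ is at least $1-\eta-o(1)$.

If $\theta_l\ge\varepsilon$, Theorem 1(b) applies because $m_0=o(n)$. Recover the permutations, call $\mathcal A$, and project its output onto the Frobenius ball of radius $\sqrt{2nm}$. The variable $\|M\|_F^2/(nm)$ tends to one in probability and has bounded second moment. The projection and the failure event therefore add only $o(1)$ to the risk. ∎
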